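# A SHORT CONVERGENCE PROOF FOR SOME STEP-LENGTH RULES IN CONSTRAINED MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Daniel [5] proved convergence theorems for three step-length rules along general feasible directions, for a functional bounded below on a subset of Hilbert space. The first rule needs a Lipschitz continuous gradient. The other two, descended from rules of Goldstein [8] and Armijo [1], need only a uniformly continuous gradient and allow a nonlinear forcing function in their tests. Under conditions on the lengths of the directions, each rule drives the directional derivative to zero. We reprove these results [5, Theorems 2.1, 3.1, 3.2 and Corollaries 3.1, 3.2] at full strength, using only calculus of one variable. One hypothesis of his Theorem 2.1 has to be read along subsequences, as an example will show.

The main simplification concerns the last two rules. Following Elkin [6], Daniel inverts the modulus of continuity of the gradient to bound the step from below, and does so three times: for unit directions, for general directions, and for backtracking. See also [14, Section 14.2]. The shortest later proofs known to us argue by contradiction along a subsequence, as in [2, Proposition 2.2.1], [9, Section 2.2] and [12, Appendix A.3], which treat Armijo's rule with a linear test.

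We use instead a single inequality, Equation 3.3, that bounds the slope at one iteration by the decrease at that same iteration. It holds because one of two nonnegative factors is at most the square root of their product. Its proof needs no lower bound on the step, no inverse modulus and no subsequence, and it serves both rules and directions of all lengths at once. Daniel's conclusions then follow in a few lines. Sections 2 and 3 contain the whole proof; Sections 4 and 5 recover his applications to convex functionals on bounded convex sets.

Summing the decreases and applying the mean value theorem are common to all these proofs. It is also known that the two tests on a step may be met at different points [3, 4], and the product of the two test quantities is used for Lipschitz gradients in [13]. Our contribution is the arrangement expressed by Equation 3.3, which we have not seen elsewhere. Section 2 is the usual quadratic estimate [5, 10, 11] with its cases merged.

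Throughout, $C$ is a subset of a real Hilbert space, not necessarily convex, and $f$ is real valued, Fréchet differentiable, and **bounded below on $C$**. For points $x_n$ in $C$ and directions $p_n$ write

$$z_n=\langle-\nabla f(x_n),p_n\rangle,\qquad \sigma_n=\frac{z_n}{\|p_n\|},\qquad N_n=\max(1,\|p_n\|).$$

**Definition 1.1.** The directions $p_n$ are *feasible* if, for each $n$, the segment from $x_n$ to $x_n+p_n$ lies in $C$ and $z_n\ge0$.

Fix $\beta$ in $(0,1]$. Once a rule has selected $t_n$ in $[0,1]$, the next iterate may be any point of $C$ with

$$f(x_{n+1})\le f(x_n)-\beta\Delta_n,\qquad\text{where }\ \Delta_n=f(x_n)-f(x_n+t_np_n).\tag{1.1}$$

If every $\Delta_n\ge 0$, then $f(x_n)$ decreases to a finite limit, and therefore

$$\Delta_n\to0.\tag{1.2}$$

The rules are stated for $z_n>0$. When $z_n=0$ we take $t_n=0$, and quotients by $\|p_n\|$ are read as zero if $p_n=0$. All the quantities to be estimated vanish at such indices, so the proofs ignore them.

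## 2. Step-length from a Lipschitz constant.

**Theorem 2.1:** Suppose $\nabla f$ has Lipschitz constant $L>0$ on $C$ and the $p_n$ are feasible. Given $\delta_1,\delta_2,\delta_3>0$, use Equation 1.1 with

$$t_n=\min\Big(1,\frac{\gamma_nz_n}{\|p_n\|^2}\Big),\qquad \min\Big(\delta_1,\frac{\delta_2\|p_n\|^2}{z_n}\Big)\le\gamma_n\le\frac2L-\delta_3 .$$

Then $f(x_n)$ decreases to a limit and $z_n/N_n\to0$. In particular:

(a) if $\|p_n\|$ is bounded, then $z_n\to0$;

(b) if $\sigma_n\to0$ along every subsequence on which $\|p_n\|\to0$, then $\sigma_n\to0$.

**Proof:** The bounds on $\gamma_n$ give $t_n\|p_n\|^2\le(2/L-\delta_3)z_n$ and $t_nz_n\ge\min(z_n,\delta_2z_n,\delta_1\sigma_n^2)$. Integrating $\langle-\nabla f(x_n+tp_n),p_n\rangle\ge z_n-Lt\|p_n\|^2$ over $[0,t_n]$, we get

$$\Delta_n\ge t_n\Big(z_n-\frac L2t_n\|p_n\|^2\Big)\ge\frac{L\delta_3}{2}\,t_nz_n\ge\frac{L\delta_3}{2}\min(z_n,\delta_2z_n,\delta_1\sigma_n^2)\ge 0.$$

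So $f(x_n)$ decreases to a limit, and by Equation 1.2 the quantity

$$\min(z_n,\sigma_n)=z_n/N_n=\sigma_n\min(1,\|p_n\|)$$

tends to zero. This gives (a). It also forces $\|p_n\|\to0$ on any subsequence with $\sigma_n\ge\varepsilon>0$, so under the hypothesis of (b) there is no such subsequence. Q.E.D.

**Remark.** In [5] the hypothesis of (b) is written as an implication from $\|p_n\|\to0$ to $\sigma_n\to0$, without mention of subsequences. If it referred only to the whole sequence, (b) would be false. Take $f(\xi,\eta)=\xi^2/2$ on $\mathbb R^2$, $L=\beta=\gamma_n=\delta_i=1$, $x_0=(3,0)$ and $x_{n+1}=x_n+t_np_n$. Let $p_n=(-2^{-n},0)$ for even $n$ and $p_n=(-2^{-n},1)$ for odd $n$. The implication holds vacuously, yet $\sigma_n=\xi_n\ge1$ for all even $n$.

## 3. Step-length from a range function.

**Definition 3.1.** A map $d:[0,\infty)\to[0,\infty)$ is a *forcing function* if, for every sequence $a_n\ge0$, the conditions $d(a_n)\to0$ and $a_n\to0$ are equivalent.

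Fix a forcing function with $d(z)\le z/2$ for all $z\ge0$. For $t$ in $(0,1]$ let

$$D_n(t)=\frac{f(x_n)-f(x_n+tp_n)}{t}.$$

Daniel's range function is $D_n(t)/z_n$, and his two tests on $t$ are

$$D_n(t)\ge d(z_n),\tag{3.1}$$

$$|D_n(t)-z_n|\ge d(z_n).\tag{3.2}$$

The rules of his Theorems 3.1 and 3.2 are, respectively, the following.

**(G)** Take $t_n=1$ if it passes test 3.1, and otherwise any $t_n$ in $(0,1)$ passing both tests. For this rule we set $\alpha=1$.

**(A)** Fix $\alpha$ in $(0,1)$, and let $t_n$ be the largest of $1,\alpha,\alpha^2,\dots$ passing test 3.1.

Both steps exist, because $D_n$ is continuous and tends to $z_n>d(z_n)$ as $t\to0$. Thus all small $t$ pass test 3.1. If $t=1$ fails it, then $D_n(t)=z_n/2$ for some $t$ in $(0,1)$, and this $t$ passes both tests.

Let

$$\omega(h)=\sup\{\|\nabla f(x)-\nabla f(y)\|:\ x,y\in C,\ \|x-y\|\le h\}.$$

Uniform continuity of $\nabla f$ on $C$ means that $\omega(h)\to0$ as $h\to0$.

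**Theorem 3.1:** Suppose $\nabla f$ is uniformly continuous on $C$ and the $p_n$ are feasible. Use Equation 1.1 with rule (G) or rule (A), and put $h_n=\sqrt{\Delta_n/\alpha}$. Then $h_n\to0$, and

$$\frac{d(z_n)}{N_n}\le\max\big(h_n,\ \omega(h_n)\big)\qquad\text{whenever }h_n<1.\tag{3.3}$$

Consequently $d(z_n)/N_n\to0$.

**Proof:** Test 3.1 says that $\Delta_n\ge t_nd(z_n)\ge0$, so $h_n\to0$ by Equation 1.2. Fix $n$ with $h_n<1$, drop the index, and put $s=t/\alpha$. The same test reads

$$\frac{d(z)}{N}\cdot sN\le h^2 ,$$

so one of the two factors is at most $h$. If it is the first, we are done.

Otherwise $t\le sN\le h<1$. Since $t<1$, the number $s$ lies in $(0,1]$ and passes test 3.2. Under (G) this is part of the rule; under (A), $s$ was rejected, so $z-D(s)>z-d(z)\ge d(z)$. By the mean value theorem, $D(s)=\langle-\nabla f(y),p\rangle$ for some $y$ between $x$ and $x+sp$. This $y$ lies in $C$ and $\|y-x\|\le sN\le h$, whence

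$$d(z)\le|D(s)-z|=|\langle\nabla f(y)-\nabla f(x),p\rangle|\le N\omega(h).$$

Q.E.D.

The next statement contains Theorem 3.1, Corollary 3.1 and Theorem 3.2 of [5]. In part (a), Daniel's assumption $\|p_n\|=1$ is relaxed to boundedness.

**Corollary 3.1:** Assume the hypotheses of Theorem 3.1, with either rule.

(a) If $\|p_n\|$ is bounded, then $z_n\to0$.

(b) Suppose that 1) $\|p_n\|\ge d_1(\sigma_n)$ for some forcing function $d_1$, and 2) $d(z_n)/\|p_n\|\to0$ implies $\sigma_n\to0$. Then $\sigma_n\to0$.

**Proof:** In (a), $N_n$ is bounded, so $d(z_n)\to0$ and hence $z_n\to0$.

In (b), put $q_n=d(z_n)/\|p_n\|\le\sigma_n$. The theorem says that $q_n\min(1,\|p_n\|)\to0$. On a subsequence with $q_n\ge\varepsilon>0$ we would have $\|p_n\|\to0$, hence $q_n\le\sigma_n\to0$ by 1), which is impossible. So $q_n\to0$ along the whole sequence, and 2) applies. Q.E.D.

**Corollary 3.2:** Corollary 3.1 remains true if $x_{n+1}$ is instead a point of $C$ with $f(x_{n+1})=\min_{0\le t\le1}f(x_n+tp_n)$.

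**Proof:** Such a point satisfies Equation 1.1 with $\beta=1$ and the $t_n$ of rule (A). Q.E.D.

## 4. Conditional gradients.

From now on $C$ is bounded and convex, with diameter $R$, and $f$ is convex. Feasible directions then have $\|p_n\|\le R$, so $z_n\to0$ under the hypotheses of either Theorem 2.1 or Theorem 3.1. Convexity gives

$$0\le f(x_n)-\inf_Cf\le G_n,\qquad\text{where }\ G_n=\sup_{x\in C}\langle\nabla f(x_n),x_n-x\rangle .\tag{4.1}$$

It remains to bound $G_n$ in terms of $z_n$. For the conditional gradient method [7, 11] such a bound is the definition of the direction. Exact line search for this method, with a uniformly continuous gradient, is also studied in [16].

**Corollary 4.1:** With $C$ and $f$ as above, let the $p_n$ be feasible and satisfy $z_n\ge G_n-\varepsilon_n$, where $\varepsilon_n\to0$. If $\nabla f$ and the steps are as in Theorem 2.1 or as in Theorem 3.1, then $f(x_n)\to\inf_Cf$.

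**Proof:** We have $G_n\le z_n+\varepsilon_n\to0$, and Equation 4.1 applies. Q.E.D.

## 5. Projected gradients.

Suppose in addition that $C$ is closed. Let $A_n$ be self-adjoint operators with $m\|x\|^2\le\langle A_nx,x\rangle\le M\|x\|^2$, where $0<m\le M<\infty$, and let $\lambda_n>0$. Define $p_n$ by letting $x_n+p_n$ be the projection of $x_n-\lambda_nA_n^{-1}\nabla f(x_n)$ onto $C$ in the inner product $\langle A_n\cdot,\cdot\rangle$. Equivalently, $p_n$ minimizes

$$Q_n(p)=\langle\nabla f(x_n),p\rangle+\frac{\langle A_np,p\rangle}{2\lambda_n}$$

subject to $x_n+p\in C$. These directions are feasible, since $-z_n\le Q_n(p_n)\le Q_n(0)=0$. A wider class of variable metric methods is treated in [15].

**Theorem 5.1:** With $C$, $f$ and $p_n$ as above, suppose $\lambda_n\ge\lambda>0$. If $z_n\to0$, then $f(x_n)\to\inf_Cf$. In particular this holds when $\nabla f$ and the steps are as in Theorem 2.1 or as in Theorem 3.1.

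**Proof:** For $x$ in $C$ and $r$ in $(0,1]$,

$$-z_n\le Q_n(p_n)\le Q_n\big(r(x-x_n)\big)\le r\langle\nabla f(x_n),x-x_n\rangle+\frac{r^2MR^2}{2\lambda}.$$

Hence $G_n\le z_n/r+rMR^2/(2\lambda)$. Let $n\to\infty$, then $r\to0$, and use Equation 4.1. Q.E.D.

**Remark.** As observed in [5, Corollary 5.1], Theorem 2.1 covers all steps along these directions with $\varepsilon_1\le t_n\le\min\big(1,\frac m{\lambda_n}(\frac2L-\varepsilon_2)\big)$, for fixed $\varepsilon_1,\varepsilon_2>0$. Indeed $Q_n(tp_n)$ is least on $[0,1]$ at $t=1$, so $m\|p_n\|^2\le\langle A_np_n,p_n\rangle\le\lambda_nz_n$. Therefore $\gamma_n=t_n\|p_n\|^2/z_n$ is admissible with $\delta_2=\varepsilon_1$ and $\delta_3=\varepsilon_2$.
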